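# Sharp Noise Dependence in One-Step Optimal Preference Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a preference query for a decision-maker whose answers are noisy. Maximizing the expected utility of the best option (EUBO) is known to be one-step Bayes optimal without noise, and to lose $O(\lambda)$ at noise level $\lambda$. We show that the loss is at most $\lambda^2/(2\delta)$ for every log-concave posterior and every query size, where $\delta$ is the noise-free value added by the query's last option. For Gaussian process models with standard smooth kernels, a noise-aware version of EUBO comes within $O(\lambda^4)$ of the best noisy query. On outcome sets with spacing $h$, it is exactly optimal whenever $\lambda\le c\sqrt h$. All three orders are sharp.

## 1 INTRODUCTION

In Bayesian optimization with multiple outcomes, the objective often depends on a utility function that only a decision-maker (DM) knows. Preference exploration learns this function by asking the DM to choose among outcome vectors (Lin et al., 2022). The one-step Bayes optimal query is the one whose answer most increases the expected utility of the final recommendation. Finding it requires optimizing over both the query and the recommendations that follow each possible answer.

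One approach is to ignore noise in the answers. The optimal query is then found by maximizing EUBO. Lin et al. (2022, Theorems 1 and 2) prove this for pairs, and show that the same query loses at most $\lambda e^{-1/2}/\sqrt2\approx0.43\lambda$ under probit noise of level $\lambda$. Astudillo et al. (2023) treat $q$ options and logistic noise, with a loss that is again linear in the noise level.

A second approach is to solve the noisy problem directly. Wu and Gardner (2026) give a closed form for the look-ahead posterior mean and optimize the query and the recommendations jointly. This doubles the dimension of the search. It applies to pairs, probit noise and Gaussian approximations of the posterior.

We show that the gap between these approaches is of higher order than was known. The linear bounds allow the posterior to put constant mass on utility differences of size $\lambda$ even when the query is valuable. Posteriors of Gaussian process (GP) preference models are log-concave, which rules this out.

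**Contributions**

- We bound the loss of EUBO by $\lambda^2/(2\delta)$ for any query size and any log-concave posterior. We also find the best small-noise constant, which is $1/4$ in general and $1/(2\pi)$ for Gaussian pairs (Theorem 1).
- We show that maximizing the expected utility of the option the DM actually selects is optimal up to $O(\lambda^4)$. On discrete outcome sets, it is exactly optimal over a range of positive noise levels (Theorem 2). Both results cover exact, non-Gaussian posteriors.
- For linear utilities, we extend the quadratic guarantee to an unknown set of achievable outcomes, with no sampling approximation (Theorem 3).
- We give matching lower bounds and show that log-concavity cannot simply be dropped (Theorem 4).

## 2 OTHER RELATED WORK

The link between optimal recommendation sets and myopically optimal queries is due to Viappiani and Boutilier (2010, 2020). They prove equivalence for noise-free responses and for a constant error probability. For logistic responses they obtain an additive loss whose worst case is linear in the noise level. The noise-aware criterion we analyze is their expected utility of selection, which Lin et al. (2022) also use as a proof device. Our contribution is its analysis. Vendrov et al. (2020) optimize queries by gradient methods.

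Our proofs use several classical ideas. A bounded density near a decision boundary gives second-order losses in classification (Audibert and Tsybakov, 2007). We obtain such a density bound from monotone hazard rates (Barlow and Proschan, 1975). Log-concavity of choice probabilities was exploited by Caplin and Nalebuff (1991). Lemma 6 is a weak form of local nondeterminism (Berman, 1973), and the set in Theorem 3 is built from the lift zonoid of a Gaussian law (Koshevoy and Mosler, 1998).

## 3 PREFERENCE EXPLORATION WITH NOISY RESPONSES

### 3.1 Queries and Responses

Let $g:\mathbb R^k\to\mathbb R$ be the DM's utility. Probabilities and expectations refer to the current posterior. Recommendations come from a nonempty compact set $\mathcal Y\subset\mathbb R^k$.

A query is a tuple $y=(y_1,\dots,y_q)\in(\mathbb R^k)^q$ with $q\ge2$, so it may contain hypothetical outcomes. Write $g(y)=(g(y_1),\dots,g(y_q))$, and let $I(x)$ be the first index of a largest coordinate of $x\in\mathbb R^q$. The response is
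$$r=I(g(y)+\lambda\varepsilon).$$
The $\varepsilon_i$ are i.i.d. and independent of $g$. They have a density, mean $0$, variance $1$ and a finite fourth moment. Normal noise gives the probit model of Lin et al. (2022). Gumbel noise gives the logistic model with temperature $\lambda\sqrt6/\pi$.

### 3.2 Preference Models

A law is *log-concave* if it has a log-concave density on some affine subspace.

**Assumption 1.** The process $g$ is mean-square continuous, and its finite-dimensional laws are log-concave.

Theorem 2 also requires that $g$ be smooth and not too predictable.

**Assumption 2.** There are $B,\beta,\omega_0>0$ such that, for all points $u,u'$ and all finite families of points $u_j$ and reals $c_j$,
$$\mathbb E(g(u)-g(u'))^2\le B^2\min\{1,|u-u'|^2\},$$
$$\operatorname{Var}\Big(\sum_jc_jg(u_j)\Big)\ge\beta\int_{|\omega|\le\omega_0}\Big|\sum_jc_je^{\mathrm i\omega\cdot u_j}\Big|^2d\omega .$$

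**Lemma 1.** *Take a GP prior with constant mean and either an RBF kernel or a Matérn kernel with $\nu>1$. Both assumptions hold for the exact posterior after finitely many probit, logistic or noise-free responses. The constants depend only on the prior and the marginal likelihood of the responses. Both assumptions also hold for the Laplace approximation of Chu and Ghahramani (2005).*

The proof is in §A of the supplementary material (SM). As in the earlier guarantees, the current posterior is held fixed and the look-ahead update is exact. The parameter $\lambda$ is the noise level of the next response.

### 3.3 Query Strategies

The value of a query is
$$V_\lambda(y)=\mathbb E\Big[\max_{u\in\mathcal Y}\mathbb E[g(u)\mid r]\Big]-\max_{u\in\mathcal Y}\mathbb E[g(u)],$$
and $V_\lambda^*$ is its supremum over $(\mathbb R^k)^q$. We compare it with two acquisition functions:
$$\mathrm{EUBO}(y)=\mathbb E\max_ig(y_i),\qquad \mathrm{EUBO}_\lambda(y)=\mathbb E[g(y_r)].$$
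Both are continuous, and neither involves an inner optimization.

For probit pairs and a Gaussian posterior, let $\Delta$ and $\sigma^2$ be the mean and variance of $g(y_1)-g(y_2)$, and let $s^2=\sigma^2+2\lambda^2$. Gaussian integration by parts gives
$$\mathrm{EUBO}_\lambda(y)=\mathbb E g(y_2)+\Delta\Phi(\Delta/s)+\frac{\sigma^2}{s}\varphi(\Delta/s),\tag{1}$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function (compare Wu and Gardner, 2026). In this case $\mathrm{EUBO}_\lambda$ is as cheap to evaluate as EUBO.

## 4 ONE-STEP OPTIMALITY UNDER NOISE

We first take $\mathcal Y$ as known, and then allow it to be uncertain. Proofs are in SM §B.

### 4.1 A Known Set of Outcomes

For $a\in\mathcal Y^q$, let $U_\lambda(a;y)=\mathbb E[g(a_r)]$. This is the expected utility of asking $y$ and recommending $a_i$ after response $i$. Let $M_j=\max_{a\in\mathcal Y^j}\mathbb E\max_ig(a_i)$. Optimizing separately for each response gives
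$$V_\lambda(y)+M_1=\max_{a\in\mathcal Y^q}U_\lambda(a;y).\tag{2}$$
For $a\in\mathcal Y^q$ and any $y$, we have the two inequalities on which the earlier analyses rest:
$$\mathrm{EUBO}_\lambda(a)\le V_\lambda(a)+M_1,\qquad U_\lambda(a;y)\le\mathrm{EUBO}(a)\le M_q.\tag{3}$$
They show that $V^*_\lambda\le V_0^*=M_q-M_1$, and that maximizers of EUBO over $\mathcal Y^q$ maximize $V_0$.

Define
$$\delta=M_q-M_{q-1}.$$
This is the gain from allowing $q$ options in a noise-free query instead of $q-1$. For pairs, $\delta=V_0^*$.

#### 4.1.1 A Quadratic Guarantee for EUBO

**Theorem 1.** *Suppose Assumption 1 holds and $\delta>0$. Let $y^*$ maximize $\mathrm{EUBO}$ over $\mathcal Y^q$, and let $\kappa=\mathbb E|\varepsilon_1-\varepsilon_2|^3$. For every $\lambda\ge0$,*
$$V_\lambda(y^*)\ \ge\ V_0^*-\min\Big\{\frac{\lambda^2}{2\delta},\ \frac{\lambda^2}{4\delta}+\frac{\kappa\lambda^3}{6\delta^2}\Big\}.$$
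*If $q=2$ and the posterior is Gaussian, then*
$$V_\lambda(y^*)\ \ge\ V_0^*-\frac{\lambda^2}{2\pi V_0^*}.\tag{4}$$

The bounds depend on the posterior, the dimension and the query size only through $\delta$.

Inequality (4) covers the model used by Lin et al. (2022). Since $V_\lambda\ge0$, their bound is informative only if $V_0^*>0.428\lambda$, while (4) is stronger as soon as $V_0^*>0.372\lambda$. In that model, (4) therefore improves their bound wherever it is informative. When $V_0^*=2\lambda$, the guaranteed share of the noise-free optimum rises from 78% to 96%.

#### 4.1.2 Quartic and Exact Guarantees for $\mathrm{EUBO}_\lambda$

Theorem 1 compares against a DM who makes no errors. Against the best query for the noisy DM, the quadratic term can be removed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\delta>0$. There are $c,C>0$, depending only on $q,k,B,\beta,\omega_0,\delta$ and $\mathbb E\varepsilon_1^4$, with the following properties.*

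*(a) For every $\lambda\ge0$, every maximizer $y^\lambda$ of $\mathrm{EUBO}_\lambda$ over $\mathcal Y^q$ satisfies*
$$V_\lambda(y^\lambda)\ge V_\lambda^*-C\lambda^4.$$

*(b) Let $\mathcal Y\subseteq\mathcal Q\subset\mathbb R^k$, where distinct points of $\mathcal Q$ are at least $h\in(0,1]$ apart. If $\lambda\le c\sqrt h$, then*
$$\operatorname*{argmax}_{y\in\mathcal Y^q}\mathrm{EUBO}_\lambda(y)=\operatorname*{argmax}_{y\in\mathcal Q^q}V_\lambda(y).$$

The proof weighs two effects. Moving the query a small distance $d$ away from the recommendations costs at least $cd^2$, because the DM is answering a slightly different question. The move may reduce the effect of noise, but by at most $C(d\lambda^2+\lambda^4)$. Hence only moves of size $O(\lambda^2)$ can help, and they gain $O(\lambda^4)$.

### 4.2 An Unknown Set of Outcomes

Now let outcomes be produced by an uncertain function $f$ on a compact design space $\mathcal X$, independent of $(g,\varepsilon)$. The values $f(x_1),\dots,f(x_n)$, $n\ge1$, have been observed exactly. The posterior law of $f(x)$ is $N(\mu^f(x),\Sigma(x))$, with $\mu^f$ and $\Sigma$ continuous.

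In the criterion of Lin et al. (2022), the response is followed by one more experiment, and the best observed outcome is then recommended. With $\mu_r(u)=\mathbb E[g(u)\mid r]$, the criterion is
$$W_\lambda(y)=\mathbb E\Big[\max_{x\in\mathcal X}\mathbb E\big[\max\{\mu_r(f(x)),\mu_r(f(x_1)),\dots,\mu_r(f(x_n))\}\,\big|\,r\big]\Big].$$
They replace $W_\lambda$ by a single-sample approximation, which is a known-set problem. Theorems 1 and 2 apply to that approximation but do not control its error. For linear utilities, no approximation is needed.

**Theorem 3.** *Let $g(u)=w\cdot u$, where $w$ has a log-concave law. Take $\mathcal Y$ to be the compact set of all points*
$$f(x_i)+\Phi(t)\big(\mu^f(x)-f(x_i)\big)+\varphi(t)\,\Sigma(x)^{1/2}z$$
*with $i\le n$, $x\in\mathcal X$, $t\in[-\infty,\infty]$ and $|z|\le1$. Then $W_\lambda=V_\lambda+M_1$. Consequently, every maximizer $y^*$ of $\mathrm{EUBO}$ over $\mathcal Y^q$ maximizes $W_0$. If $\delta>0$, it also satisfies $W_\lambda(y^*)\ge\max W_0-\lambda^2/(2\delta)$.*

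## 5 SHARPNESS

The next result shows that the orders and leading constants stated above cannot be improved. The examples are given in SM §C.

**Theorem 4.** *Let the noise be normal. Take $q=2$ unless stated otherwise.*

*(a) For every $q\ge2$ and $c<1/4$, some instance satisfying Assumption 1 has $V_0^*-V_\lambda(y^*)\ge c\lambda^2/\delta$ for all small $\lambda$. Among Gaussian instances with $q=2$, the same holds for every $c<1/(2\pi)$.*

*(b) For every $\lambda\in(0,1)$, some instance that is not log-concave has $\delta\ge1/4$ and $V_0^*-V_\lambda(y^*)\ge\lambda/10$.*

*(c) Some Gaussian instance satisfying both assumptions has a maximizer $y^*$ of $\mathrm{EUBO}$ with $V_\lambda^*-V_\lambda(y^*)=\Omega(\lambda^2)$ as $\lambda\to0$.*

*(d) Some Gaussian instance satisfying both assumptions has $V^*_\lambda-\max_{y\in\mathcal Y^2}V_\lambda(y)=\Omega(\lambda^4)$ as $\lambda\to0$. In this instance, the conclusion of Theorem 2(b) fails for a set $\mathcal Q$ with spacing $h=\Theta(\lambda^2)$.*

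Part (c) shows that Theorem 2 needs the noise-aware criterion. Part (d) shows that no strategy whose queries stay in $\mathcal Y$ can guarantee a better order than $\lambda^4$.

## 6 CONCLUSION

For standard GP preference models, response noise costs EUBO a quadratic amount. Accounting for noise in the DM's selection leaves a quartic gap to the one-step Bayes optimal query. On sufficiently separated outcome sets it leaves no gap.

These results are most useful when $\lambda$ is small relative to $\delta$. The quantity $\delta$ can be small for large queries or after many responses, and the earlier linear bounds, which need no log-concavity, may then be better. We have not optimized the constants in Theorem 2, and they may be poor. Sharpening them and extending Theorem 3 to nonlinear utilities are left for future work.

---

# Supplementary Material

We use three standard facts.

- **(F1)** Affine images of log-concave vectors are log-concave. If $X$ is log-concave and $K$ is a convex Borel set, then $t\mapsto\mathbb P(X+t\in K)$ is log-concave (Prékopa, 1973).
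- **(F2)** Reweighting a log-concave law by a log-concave function gives a log-concave law. A nonconstant real log-concave variable has a density. Both statements follow from the definition.
- **(F3)** A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is bounded by a constant depending only on $n$ (Lovász and Vempala, 2007, Theorem 5.14).

## A DETAILS ON PREFERENCE MODELS

*Proof of Lemma 1.* The prior kernel has a positive continuous spectral density with a finite second moment. Hence the prior satisfies Assumption 2 with some constants $B_0,\beta_0,\omega_0$.

Suppose the posterior has a density with respect to the prior that is a log-concave function of finitely many values of $g$ and is bounded by $L$. By (F1) and (F2), its finite-dimensional laws are log-concave. The first inequality of Assumption 2 holds with $B^2=LB_0^2$, and it implies mean-square continuity.

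A linear combination of values of $g$ with prior variance $\sigma_0^2>0$ has posterior density at most $L/(\sqrt{2\pi}\sigma_0)$. A real variable with density at most $b$ has variance at least $1/(12b^2)$. So the second inequality holds with $\beta=\pi\beta_0/(6L^2)$.

It remains to check that both posteriors have such a density. The likelihood of response $i$, as a function of the queried utilities $x$, is $\mathbb P(I(x+\lambda\varepsilon)=i)\le1$. It is log-concave by (F1), since $\{I=i\}$ is convex and normal and Gumbel laws are log-concave. For the exact posterior, we can therefore take $L$ to be the reciprocal of the marginal likelihood.

The Laplace approximation replaces each probit log-likelihood term by its second-order Taylor polynomial at the mode. Since $(\log\Phi)''<0$, each polynomial is concave and bounded above. ∎

## B PROOFS OF THE GUARANTEES

For $x\in\mathbb R^q$, write $\|x\|=\max_i|x_i|$ and $\max x=\max_ix_i$. The *margin* of option $i$ is the concave function
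$$G_i(x)=x_i-\max_{j\ne i}x_j .$$
For $a\in\mathcal Y^q$,
$$\mathbb E\,G_i(g(a))^+=\mathrm{EUBO}(a)-\mathbb E\max_{j\ne i}g(a_j)\ge\mathrm{EUBO}(a)-M_{q-1}.\tag{5}$$

Suppose $X$ is log-concave and $\mathbb P(G_i(X)>0)>0$ for every $i$. Then each difference $X_i-X_j$ with $i\neq j$ takes both signs, so it has a density by (F2). It follows that $X+t$ almost surely has no ties for each fixed $t$, and that each $G_i(X)$ has a density. We use this repeatedly.

### B.1 Proof of Theorem 1

The main step bounds the total density of the losing margins.

**Lemma 2.** *Let $X$ be log-concave with $\mathbb E\,G_i(X)^+\ge\delta>0$ for all $i$. Let $\rho_i$ be the density of $G_i(X)$. For almost every $t>0$,*
$$\sum_i\rho_i(-t)\le\min\Big\{\frac1\delta,\ \frac1{2\delta}+\frac t{\delta^2}\Big\}.$$

*Proof.* Let $S_i(t)=\mathbb P(G_i(X)>t)=\mathbb P(G_i(X-te_i)>0)$. This function is log-concave by (F1), and it is positive near $0$. Put $p_i=S_i(0)$, so that $\sum_ip_i=1$. Let $-h_i\le0$ be the right derivative of $\log S_i$ at $0$.

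Concavity gives $S_i(t)\le p_ie^{-h_it}$. Integrating over $t>0$ yields $\delta h_i\le p_i$. Hence $\sum_ih_i\le1/\delta$ and $\sum_ih_i^2\le1/\delta^2$.

Concavity also gives $\rho_i(-t)\le h_iS_i(-t)\le h_i$ for almost every $t>0$. This proves the first bound. It also implies $S_i(-t)\le p_i+h_it$, and so
$$\rho_i(-t)\le h_ip_i+h_i^2t.\tag{6}$$
It remains to show that $\sum_ih_ip_i\le1/(2\delta)$.

If every $p_i\le1/2$, this follows from $h_ip_i\le p_i^2/\delta$. Otherwise, say $p_1>1/2$. When $0<G_1(X)\le t$, the second-best option $j$ has $-t\le G_j(X)<0$. Therefore
$$S_1(0)-S_1(t)\le\sum_{j\ne1}\int_0^t\rho_j(-u)\,du .$$
Divide by $t$, apply (6) and let $t\downarrow0$. This gives $h_1p_1\le\sum_{j\ne1}h_jp_j$. Thus
$$\sum_ih_ip_i\le\frac2\delta\sum_{j\ne1}p_j^2\le\frac{2(1-p_1)^2}{\delta}\le\frac1{2\delta}.\qquad∎$$

*Proof of Theorem 1.* Let $X=g(y^*)$. By (5), Lemma 2 applies. Put $T(t)=\mathbb P(\lambda(\varepsilon_1-\varepsilon_2)\ge t)$. Since $\varepsilon_1-\varepsilon_2$ is symmetric with variance $2$,
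$$\int_0^\infty tT(t)\,dt=\frac{\lambda^2}2,\qquad\int_0^\infty t^2T(t)\,dt=\frac{\kappa\lambda^3}6 .$$
Condition on $X$. Choosing $i\ne I(X)$ loses $-G_i(X)$, and it requires $\lambda(\varepsilon_i-\varepsilon_{I(X)})\ge-G_i(X)$. Together with (3), this gives
$$V_0^*-V_\lambda(y^*)\le M_q-\mathrm{EUBO}_\lambda(y^*)\le\int_0^\infty tT(t)\sum_i\rho_i(-t)\,dt.\tag{7}$$
Lemma 2 now proves the first claim.

For Gaussian pairs, let $\sigma^2=\operatorname{Var}(X_1-X_2)$. One of the two margins has nonpositive mean, so $\delta\le\sigma\varphi(0)$. Hence $\rho_1+\rho_2\le2\varphi(0)/\sigma\le1/(\pi\delta)$, and (7) gives (4). ∎

### B.2 Proof of Theorem 2

Lemmas 3 and 4 limit what moving the query can gain. Lemmas 5 and 6 show what it must cost. The constants $c,C>0$ may change from line to line.

**Definition 1.** For $\theta,p>0$, a random vector $X\in\mathbb R^q$ is *$(\theta,p)$-competitive* if $\mathbb P(G_i(X)>\theta)\ge p$ for every $i$.

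The first lemma shows that choice probabilities are smooth even when the density is not. Log-concavity bounds their curvature from above. Because they sum to one, it also bounds their curvature from below.

**Lemma 3.** *Let $X$ be log-concave and $(\theta,p)$-competitive. Put $P_i(t)=\mathbb P(I(X+t)=i)$ and $\Lambda=4\log(1/p)/\theta$. If $\|s\|\le\theta/4$, then $P_i$ is differentiable at $s$, and for all $t\in\mathbb R^q$,*
$$|\nabla P_i(s)\cdot t|\le\Lambda\|t\|,\qquad|P_i(s+t)-P_i(s)-\nabla P_i(s)\cdot t|\le2\Lambda^2\|t\|^2.$$

*Proof.* By (F1), $\log P_i$ is concave. Its values lie in $[\log p,0]$ on the cube $\|t\|\le\theta/2$. Let $v_i$ be a supergradient at $s$. For $\|t\|\le\theta/4$,
$$v_i\cdot t\ge\log P_i(s+t)-\log P_i(s)\ge\log p.$$
Hence $|v_i\cdot t|\le\Lambda\|t\|$ for all $t$.

Write $p_i=P_i(s)$. Summing $P_i(s+t)\le p_ie^{v_i\cdot t}$ over $i$ shows that $\sum_ip_ie^{v_i\cdot t}\ge1$, with equality at $t=0$. So $\sum_ip_iv_i=0$, and the remainders
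$$R_i=P_i(s+t)-p_i-p_iv_i\cdot t$$
sum to zero.

If $\Lambda\|t\|\le1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $R_i\le p_i\Lambda^2\|t\|^2$. Then also $R_i=-\sum_{j\ne i}R_j\ge-\Lambda^2\|t\|^2$. If $\Lambda\|t\|>1$, then $|R_i|\le1+\Lambda\|t\|\le2\Lambda^2\|t\|^2$. This proves the lemma, with $\nabla P_i(s)=p_iv_i$. ∎

The next two lemmas share the following hypothesis.

**(H)** The vector $(A,Y)\in\mathbb R^q\times\mathbb R^q$ is log-concave, $A$ is $(2\theta,2p)$-competitive, and $\mathbb E(A_i-A_j)^2\le B^2$ for all $i,j$.

**Lemma 4.** *Assume (H), and suppose $\eta=\mathbb E\|Y-A\|\le p\theta/2$. Let $D(t)=\mathbb E[A_{I(Y+t)}-A_{I(A+t)}]$. Then*
$$\mathbb E\,D(\lambda\varepsilon)\le D(0)+C\eta\lambda^2+C\lambda^4,$$
*where $C$ depends only on $q,\theta,p,B$ and $\mathbb E\varepsilon_1^4$.*

*Proof.* We may assume $\eta>0$. Put $\xi=Y-A$ and $b=\eta/p\le\theta/2$. By Markov's inequality, each event
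$$E_j=\{G_j(A)>2\theta,\ \|\xi\|\le b\}$$
has probability at least $p$. On $E_j$ we have $G_j(A+\alpha\xi)>\theta$ for all $\alpha\in[0,1]$.

We now write each $\xi_i$ as a difference of log-concave weights. Let $\psi(x)=b\log(1+e^{x/b})$, so that $x=\psi(x)-\psi(-x)$. The function $\psi$ is log-concave, because $\psi\psi''\le(\psi')^2$ reduces to $\log(1+z)\le z$.

Let $Q_i^\pm$ be the probability law obtained by reweighting with $\psi(\pm\xi_i)$. We have $\mathbb E\psi(\pm\xi_i)\le b\log2+\eta\le2b$, and $\psi(\pm\xi_i)\ge b/4$ on $E_j$. Hence $Q_i^\pm(E_j)\ge p/8$. By (F1) and (F2), the vector $A+\alpha\xi$ is log-concave and $(\theta,p/8)$-competitive under each $Q_i^\pm$.

Define
$$J_\alpha(t)=\mathbb E\,\xi_{I(A+\alpha\xi+t)}=\sum_i\sum_\pm\pm\,\mathbb E[\psi(\pm\xi_i)]\;Q_i^\pm\big(I(A+\alpha\xi+t)=i\big).$$
Apply Lemma 3 to each term. For $\|s\|\le\theta/4$ and all $t$,
$$|\nabla J_\alpha(s)\cdot t|\le C\eta\|t\|,\qquad|J_\alpha(s+t)-J_\alpha(s)-\nabla J_\alpha(s)\cdot t|\le C\eta\|t\|^2.\tag{8}$$
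The function
$$H(t)=\mathbb E\max(Y+t)-\mathbb E\max(A+t)=\int_0^1J_\alpha(t)\,d\alpha$$
therefore satisfies (8) as well.

Ties have probability zero, so $\nabla H(t)\cdot t=\mathbb E[t_{I(Y+t)}-t_{I(A+t)}]$. It follows that
$$D(t)=H(t)-\nabla H(t)\cdot t-J_1(t).$$
Let $\|t\|\le\theta/4$. Apply (8) to $H$ at the point $t$ with increment $-t$, and to $J_1$ at $0$ with increment $t$. This gives
$$|D(t)-D(0)+\nabla J_1(0)\cdot t|\le C\eta\|t\|^2.$$
For $\|t\|>\theta/4$, the left side is at most $2q^2B+C\eta\|t\|\le C\|t\|^4$, since $|D|\le q^2B$. Now substitute $t=\lambda\varepsilon$ and take expectations. The linear term vanishes because $\mathbb E\varepsilon=0$. ∎

**Lemma 5.** *Assume (H) and fix $i$. Let $v^2$ be the mean squared error of the best affine predictor of $A_i$ from the other $2q-1$ coordinates of $(A,Y)$. For every $t\in\mathbb R^q$,*
$$\mathbb E[\max A-A_{I(Y+t)}]\ge cv^2,$$
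*where $c>0$ depends only on $q,\theta,p,B$.*

*Proof.* We may assume $v>0$. Note that $v\le B$.

*Coordinates.* Let $X_1$ be the prediction residual divided by $v$. Center and whiten the other coordinates on their affine hull to obtain $X_2,\dots,X_n$, where $1\le n\le2q$. Then $X$ is log-concave with mean zero and identity covariance. Its density $\phi$ is bounded as in (F3).

Each difference $A_i-A_j$ with $j\neq i$ is an affine function of $X$. Its gradient has length at most $B$, and its coefficient on $X_1$ is $v$. Hence $G_i(A)=\gamma(X)$, where $\gamma$ is $B$-Lipschitz and $\gamma(x+ue_1)=\gamma(x)+vu$.

Since $Y$ is a function of $X_2,\dots,X_n$, we have $\{I(Y+t)=i\}=\{X\in F\}$ for a set $F$ that is invariant under shifts along $e_1$. The loss $\max A-A_{I(Y+t)}$ is at least $\ell(X)$, where
$$\ell=\gamma^+\mathbf 1_{F^c}+(-\gamma)^+\mathbf 1_F .$$

*A convex region of high density.* Take $R=\sqrt{2n/p}$ and $\phi_0=p/(2(2R)^n)$. By Chebyshev's inequality, the convex set
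$$\Omega=\{x\in[-R,R]^n:\phi(x)\ge\phi_0\}$$
has probability at least $1-p$. For $\rho>0$, let
$$\Omega'=\{x\in\Omega:\ x\pm2\sqrt n\rho\,e_j\in\Omega\text{ for all }j\}.$$
This set is convex, and $\Omega$ contains the ball of radius $2\rho$ around each of its points.

Every line meets $\Omega$ in an interval, so $\Omega\setminus\Omega'$ has volume at most $4n^{3/2}\rho(2R)^{n-1}$. By (F3), we can fix $\rho\le\theta/B$, depending only on $q,\theta,p,B$, such that $\mathbb P(X\in\Omega')>1-2p$.

The sets $\{\gamma>2\theta\}$ and $\{\gamma<-2\theta\}$ each have probability at least $2p$. For the second, note that $G_j(A)>2\theta$ with $j\ne i$ implies $G_i(A)<-2\theta$. So $\Omega'$ contains points $x^+$ and $x^-$ with $\gamma(x^+)>2\theta$ and $\gamma(x^-)<-2\theta$.

*Counting errors.* Consider the cylinder of radius $\rho$ with axis $[x^-,x^+]$. Along each of its segments parallel to the axis, $\gamma$ runs from below $-\theta$ to above $\theta$. Since $v\rho/2\le\theta$, the part of the segment where $|\gamma|\le v\rho/2$ has length at least $v\rho/B$. The union $N$ of these parts therefore has volume at least $cv$.

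For $x\in N$, both points $x\pm\rho e_1$ lie in $\Omega$. At these two points, $\gamma$ has opposite signs and absolute value at least $v\rho/2$. Either both points lie in $F$ or neither does, so
$$\ell(x+\rho e_1)+\ell(x-\rho e_1)\ge v\rho/2 .$$
Integrating over $N$ gives $2\,\mathbb E\ell(X)\ge\phi_0\operatorname{vol}(N)\,v\rho/2\ge cv^2$. ∎

**Lemma 6.** *Under Assumption 2, every affine predictor of $g(u)$ from $g(u_1),\dots,g(u_n)$ has mean squared error at least*
$$c\prod_{j=1}^n\min\{1,|u-u_j|^2\},$$
*where $c>0$ depends only on $n,k,\beta,\omega_0$.*

*Proof.* We may assume that every $z_j=u_j-u$ is nonzero. Let $c_j$ be the predictor's coefficients, and put $\chi(\omega)=1-\sum_jc_je^{\mathrm i\omega\cdot z_j}$. The error is at least $\beta\int_{|\omega|\le\omega_0}|\chi|^2$.

Let $\alpha_j=\min\{1,\omega_0|z_j|/(2n)\}$ and $\zeta_j=\alpha_jz_j/|z_j|^2$, so that $|\zeta_j|\le\omega_0/(2n)$. The operator
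$$(T_j\chi)(\omega)=\chi(\omega+\zeta_j)-e^{\mathrm i\alpha_j}\chi(\omega)$$
multiplies each exponential by a scalar, and it annihilates $e^{\mathrm i\omega\cdot z_j}$. Hence $T_1\cdots T_n\chi$ is the constant $\prod_j(1-e^{\mathrm i\alpha_j})$, whose modulus is at least $\prod_j(\alpha_j/2)$.

By the triangle inequality, the $L^2$ norm of this constant on $\{|\omega|\le\omega_0/2\}$ is at most $2^n$ times the $L^2$ norm of $\chi$ on $\{|\omega|\le\omega_0\}$. The claim follows. ∎

*Proof of Theorem 2.* Let $m_\lambda=\max_{\mathcal Y^q}\mathrm{EUBO}_\lambda$. By (7) and Lemma 2,
$$m_\lambda\ge M_q-\lambda^2/(2\delta).\tag{9}$$
We prove the following claim for a sufficiently small $\lambda_0\in(0,\delta]$ that depends only on the parameters listed in the theorem.

**Claim.** *If $\lambda\le\lambda_0$, $a\in\mathcal Y^q$, $y\in(\mathbb R^k)^q$ and $U_\lambda(a;y)\ge m_\lambda$, then*
$$\max_i|a_i-y_i|\le C\lambda^2\qquad\text{and}\qquad U_\lambda(a;y)\le m_\lambda+C\lambda^4.$$

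Put $A=g(a)$ and $Y=g(y)$. By (3) and (9), we have $\mathrm{EUBO}(a)\ge M_q-\delta/2$ and
$$\mathbb E[\max A-A_{I(Y+\lambda\varepsilon)}]\le\lambda^2/(2\delta).\tag{10}$$

*Step 1: the recommendations are separated and competitive.* By (5), $\mathbb E\,G_i(A)^+\ge\delta/2$. Also $G_i(A)^+\le|A_i-A_j|$ for $j\ne i$. Assumption 2 then gives
$$\min\{1,|a_i-a_j|\}\ge2d_0,\qquad\text{where }d_0=\delta/(4B).$$
By the Cauchy–Schwarz inequality, $\delta/2\le\delta/4+B\,\mathbb P(G_i(A)>\delta/4)^{1/2}$. So (H) holds with $\theta=\delta/8$ and $p=\delta^2/(32B^2)$.

*Step 2: each recommendation is near a query point.* Let $d=\max_i\min_j|a_i-y_j|$, and let $i$ attain the maximum.

If $d\ge d_0$, then $a_i$ is at distance at least $d_0$ from each of the other $2q-1$ points.

If $d<d_0$, each of the $q$ disjoint open balls of radius $d_0$ around the $a_j$ contains a query point. Each therefore contains exactly one, $y_{\tau(j)}$, where $\tau$ is a permutation. In this case $a_i$ is at distance $d$ from $y_{\tau(i)}$ and at least $d_0$ from the remaining points.

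In both cases, Lemmas 5 and 6 give
$$\mathbb E[\max A-A_{I(Y+t)}]\ge c\min\{d,d_0\}^2\qquad\text{for all }t\in\mathbb R^q.\tag{11}$$
Average over $t=\lambda\varepsilon$ and compare with (10). For small $\lambda_0$, this forces $d<d_0$ and $d\le C\lambda$.

*Step 3: $\tau$ is the identity.* The variable $\max_j|Y_{\tau(j)}-A_j|+\lambda\|\varepsilon\|$ has mean at most $C\lambda$. For small $\lambda_0$, it is less than $\theta$ with probability at least $1-p$.

Suppose $\tau(j)\ne j$ for some $j$. With probability at least $p$, this variable is less than $\theta$ and $G_j(A)>2\theta$. On that event the response is $\tau(j)$, and the recommendation $a_{\tau(j)}$ loses more than $2\theta$. The left side of (10) is then at least $2\theta p$, which is impossible for small $\lambda_0$.

*Step 4: balancing the two effects.* Now $d=\max_i|a_i-y_i|$. For small $\lambda_0$, we have $\mathbb E\|Y-A\|\le qBd\le p\theta/2$, so Lemma 4 applies. By (11) with $t=0$, $D(0)\le-cd^2$. Therefore
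$$0\le U_\lambda(a;y)-\mathrm{EUBO}_\lambda(a)=\mathbb E\,D(\lambda\varepsilon)\le-cd^2+Cd\lambda^2+C\lambda^4\le-\tfrac c2d^2+C'\lambda^4 .$$
This proves the claim.

*Part (a).* For $\lambda\le\lambda_0$, the claim and (2) give $V_\lambda^*+M_1\le m_\lambda+C\lambda^4$. For $\lambda>\lambda_0$, the same inequality follows from (3) and (9), with $C=1/(2\delta\lambda_0^2)$. Finally, $m_\lambda\le V_\lambda(y^\lambda)+M_1$ by (3).

*Part (b).* Choose $c$ so that $\lambda\le c\sqrt h$ implies $\lambda\le\lambda_0$ and $C\lambda^2<h$. Let $y\in\mathcal Q^q$ satisfy $V_\lambda(y)+M_1\ge m_\lambda$, and let $a$ attain the maximum in (2). The claim forces $y=a$. Hence $y\in\mathcal Y^q$ and $V_\lambda(y)+M_1=\mathrm{EUBO}_\lambda(y)=m_\lambda$.

Conversely, every maximizer of $\mathrm{EUBO}_\lambda$ satisfies $V_\lambda+M_1\ge m_\lambda$ by (3). So the two sets of maximizers coincide. ∎

### B.3 Proof of Theorem 3

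Fix a response and put $\bar w=\mathbb E[w\mid r]$, so that $\mu_r(u)=\bar w\cdot u$. For a standard normal $Z$ and $b\ge0$,
$$\mathbb E(\alpha+bZ)^+=\max_{t\in[-\infty,\infty]}\mathbb E[(\alpha+bZ)\mathbf 1\{Z>-t\}]=\max_{t\in[-\infty,\infty]}\{\alpha\Phi(t)+b\varphi(t)\}.$$
For a design $x$, the inner expectation in $W_\lambda$ equals
$$\max_{i\le n}\big\{\bar w\cdot f(x_i)+\mathbb E(\alpha_i+bZ)^+\big\},$$
where $\alpha_i=\bar w\cdot(\mu^f(x)-f(x_i))$ and $b=\max_{|z|\le1}\bar w\cdot\Sigma(x)^{1/2}z$.

Substitute the first identity and maximize over $x$. The result is $\max_{u\in\mathcal Y}\bar w\cdot u$. Averaging over responses gives $W_\lambda=V_\lambda+M_1$. The remaining statements follow from (3) and Theorem 1. ∎

## C EXAMPLES: PROOF OF THEOREM 4

We use two observations. First, suppose that $\mathcal Y$ is finite, that $g(y^*)$ almost surely has no ties, and that $y^*$ is the only maximizer of $U_0(\cdot\,;y^*)$. Since $U_\lambda(a;y^*)\to U_0(a;y^*)$ for each $a$,
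$$V_\lambda(y^*)+M_1=\mathrm{EUBO}_\lambda(y^*)\qquad\text{for all small }\lambda.\tag{12}$$
Second, expanding (1) for a Gaussian pair with $\sigma>0$ gives
$$\mathrm{EUBO}(y)-\mathrm{EUBO}_\lambda(y)=\lambda^2\varphi(\Delta/\sigma)/\sigma+O(\lambda^4).\tag{13}$$

**(a)** Let $g(u)=X\cdot u$ and $\mathcal Y=\{e_1,\dots,e_q\}$, where $X$ has independent coordinates. Take $X_1,X_2$ standard exponential, and $X_j\sim N(-zb,b^2)$ for $j\ge3$. Let $E$ be the event that $X_j<0$ for all $j\ge3$. Its probability is $\alpha=\Phi(z)^{q-2}$.

Here $\delta=\min_i\mathbb E\,G_i(X)^+$. The terms with $i\le2$ are at least $\alpha/2$, and the others tend to infinity with $b$. Fix $b$ so large that $\delta\ge\alpha/2$. Up to order, $y^*=(e_1,\dots,e_q)$. A noise-free response identifies the best point of $\mathcal Y$, so (12) holds.

On $E$, if the noise reverses the order of options 1 and 2, the DM loses at least $|X_1-X_2|$. This variable is standard exponential. Hence, for small $\lambda$,
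$$V_0^*-V_\lambda(y^*)\ge\alpha\int_0^\infty te^{-t}\,\Phi\Big(\frac{-t}{\sqrt2\lambda}\Big)dt=(1-o(1))\frac{\alpha\lambda^2}2\ge(1-o(1))\frac{\alpha^2\lambda^2}{4\delta}.$$
Taking $z$ large makes $\alpha$ as close to $1$ as needed.

For the Gaussian statement, take $q=2$ and $X_1,X_2$ independent standard normal. Then $\Delta=0$ and $\delta=\sigma\varphi(0)$. By (12) and (13), the loss is $(1+o(1))\lambda^2/(2\pi\delta)$.

**(b)** Let $\mathcal Y=\{0,1\}$ and $g(u)=Xu$, with $X$ uniform on $\{\pm1,\pm\lambda\}$. Then $M_1=0$ and $\delta=(1+\lambda)/4$. By symmetry, it is optimal to recommend the option the DM selects. The loss is therefore
$$\mathbb E\Big[|X|\,\Phi\Big(\frac{-|X|}{\sqrt2\lambda}\Big)\Big]\ge\frac\lambda2\,\Phi(-1/\sqrt2)>\frac\lambda{10}.$$

**(c)** Let $g_0$ be the centered GP on $\mathbb R$ with kernel $e^{-(u-u')^2/2}$. Write $\sigma_j^2=\operatorname{Var}(g_0(0)-g_0(j))$, so that $\sigma_1<\sigma_2$. Take $\mathcal Y=\{0,1,2\}$ and $g=g_0+\mu$, where $\mu$ is bounded and Lipschitz, $\mu(0)=\mu(1)=0$ and $\mu(2)=-\Delta$. Both assumptions hold.

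As $\Delta$ runs from $0$ to $\infty$, $\mathrm{EUBO}(0,2)$ falls continuously from $\sigma_2\varphi(0)$ to $0$. Choose $\Delta>0$ so that it equals $\mathrm{EUBO}(0,1)=\sigma_1\varphi(0)$. Since $\mathrm{EUBO}(1,2)$ is smaller, $y^*=(0,1)$ is a maximizer.

If $U_0(a;y^*)=M_2$, then $a_1\ne a_2$, and $g(a_1)-g(a_2)$ almost surely has the sign of $g(0)-g(1)$. The vector $(g(0),g(1),g(2))$ has full support, so $a=y^*$. Thus (12) holds. By (3) and (13),
$$V_\lambda(0,2)-V_\lambda(y^*)\ge\lambda^2\Big(\frac{\varphi(0)}{\sigma_1}-\frac{\varphi(\Delta/\sigma_2)}{\sigma_2}\Big)+O(\lambda^4).$$
The coefficient of $\lambda^2$ is positive.

**(d)** Take $g=g_0$ and $\mathcal Y=\{0,1\}$, so that $M_1=0$. Put $X_h=g(0)-g(1+h)$. Gaussian integration by parts gives
$$F_\lambda(h):=U_\lambda\big((0,1);(0,1+h)\big)=\frac{\varphi(0)\operatorname{Cov}(X_0,X_h)}{\sqrt{\operatorname{Var}X_h+2\lambda^2}}.$$
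For $a,y\in\mathcal Y^2$, the value $U_\lambda(a;y)$ is $0$ or $\pm F_\lambda(0)$. Hence $\max_{\mathcal Y^2}V_\lambda=F_\lambda(0)$.

At $h=0$, the derivatives of $\operatorname{Cov}(X_0,X_h)$ and $\operatorname{Var}X_h$ are $e^{-1/2}$ and $2e^{-1/2}$. Therefore
$$F_\lambda'(0)=\frac{2\varphi(0)e^{-1/2}\lambda^2}{(\sigma_1^2+2\lambda^2)^{3/2}}.$$
The second derivative $F_\lambda''$ is bounded uniformly for $h,\lambda\in[0,1]$. Take $h=c\lambda^2$ with $c$ small. For some $c'>0$ and all $\lambda\in(0,1]$,
$$V_\lambda(0,1+h)\ge F_\lambda(h)\ge F_\lambda(0)+c'\lambda^4 .$$
This proves the first statement. The set $\mathcal Q=\{0,1,1+h\}$ proves the second. ∎
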